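\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Payoff-Only Learning and the Value of Observing Actions\\ in Large Anonymous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an anonymous game, rewards depend on how many agents choose each action, and not on who they are. This suggests that learning agents should watch the aggregate action counts. We determine what such observations are worth in the worst case. Fix the number $n\ge2$ of actions and a sufficiently small $\epsilon>0$, let the number $N$ of agents grow, and suppose that the agents know their own indices and share a clock and a random string. We give a learning rule in which each agent sees only its own noisy rewards. With high probability, it reaches an $\epsilon$-Nash equilibrium of any anonymous game with rewards in $[0,1]$ within $\tilde O(N^{(n-2)/2})$ stages. No potential, zero-sum, polymatrix, or continuity assumption is needed. Up to polylogarithmic factors, this bound cannot be improved by letting the agents observe every action. Nor can it be improved by giving them the aggregate counts together with their own reward functions. If they know their own reward functions and also observe every action, the optimal number of stages is $\tilde\Theta(N^{\max\{n-4,0\}/2})$.
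\end{abstract}

\section{Introduction}

The speed at which agents can learn an equilibrium depends on what they know and what they see. In general $N$-player games, even agents who know their own rewards and observe all actions need exponentially many stages \cite{HM,BR}. Anonymous games are a natural class in which to hope for more, because their reward tables have polynomial size when the number of actions is fixed.

Kara and Ba\c{s}ar \cite{KB} use this structure in aggregate fictitious play (agg-FP), whose beliefs concern only the number of agents playing each action. They show that in anonymous polymatrix games agg-FP produces the same play as fictitious play. In their simulations, a model-free version is faster than both a method that tracks all actions and individual Q-learning \cite{LC}, which tracks none. Related evidence on the benefit of observing actions appears in \cite{DS}.

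That comparison raises three questions. Can equilibria be learned quickly in \emph{all} anonymous games, including those in which fictitious play cycles? Is anything lost by seeing only the aggregate? Is anything gained by seeing it? We answer these questions for the worst-case dependence on $N$. The number $n$ of actions and a small accuracy $\epsilon$ are fixed, and the agents have indices, a common clock, and public randomness. Table~\ref{tab} gives the answer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & Payoff-only & Aggregate counts & All actions\\ \hline
Own reward function unknown & $N^{(n-2)/2}$ & $N^{(n-2)/2}$ & $N^{(n-2)/2}$\\
Own reward function known & $N^{(n-2)/2}$ & $N^{(n-2)/2}$ & $N^{\max\{n-4,0\}/2}$
\end{tabular}
\caption{Stages needed to learn an $\epsilon$-Nash equilibrium, up to polylogarithmic factors (Corollary~\ref{cor}).}
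\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We construct a payoff-only, model-free rule that learns an $\epsilon$-Nash equilibrium of every large anonymous game in $\tilde O(N^{(n-2)/2})$ stages (Theorem~\ref{thm:upper}). This is polylogarithmic for two actions and about $\sqrt N$ for three. The main idea is that an agent who is made unhappy by a small shift of the aggregate can also \emph{detect} shifts of that size. The agents who need to coordinate are therefore able to.
\item We show that knowing one's reward function and observing all actions reduces the time to $\tilde O(N^{\max\{n-4,0\}/2})$ (Theorem~\ref{thm:full}).
\item We prove matching lower bounds for all learning rules (Theorem~\ref{thm:lower}). The proof uses configuration spaces to split a hard fixed-point problem between two halves of the population without using any additional actions.
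\end{itemize}

Payoff-only rules for broad classes of games go back to regret testing \cite{FY,GL}; see also \cite{Bab12}. They rely on searching over strategy profiles, and we know of no earlier polynomial bound for payoff-only learning that covers all anonymous games. Fast learning is known in large anonymous games whose best-reply dynamics converge \cite{KFH}, and in Lipschitz games with two actions \cite{Bab13}. Centralized approximation schemes \cite{DP,CDS} have access to the whole game, and recent hardness results \cite{Liu,Settling} concern running time when $\epsilon$ shrinks with $N$. The closest algorithm is that of Goldberg and Turchetta \cite{GT}, which combines smoothing with binary search, using centralized payoff queries in games with two actions.

We borrow several tools. Smoothing by exploration comes from \cite{GT,CDS}, fixed-point search by bisection from \cite{HPV,CD}, and agreement with a common coin from \cite{Rabin}. Signaling through rewards has been used in games \cite{Bab12} and in multi-player bandits \cite{BP}. Our lower bounds follow the communication approach of \cite{CS,HM} and start from a theorem of G\"o\"os and Rubinstein \cite{GR}. Encoding paths in a vector field goes back to \cite{HPV}, and randomized query bounds in fixed dimension appear in \cite{CT}. Two-party fixed-point problems were introduced in \cite{RW,GKP}. Those papers let the dimension grow, whereas we need the exact exponent in a fixed dimension.

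\medskip\noindent\textbf{Preliminary Notation.} We write $[N]=\{1,\dots,N\}$, $d=n-1$, and $\ell=\lceil\log_2N\rceil$. The norm $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector. Vectors of action counts are recorded by their first $d$ entries. Asymptotic notation refers to $N\to\infty$ with $n$ and $\epsilon$ fixed, and $N$ is always assumed sufficiently large. A tilde hides a power of $\ell$ that may depend on $n$. \emph{With high probability} (w.h.p.) means with probability $1-e^{-\Omega(\ell^2)}$. This is preserved by union bounds over polynomially many events.

\section{Framework and Problem Description}

\subsection{Anonymous Games with Random Payoffs}

There are $N$ agents with common action set $\A=[n]$, where $n\geq 2$. Let $\mathbb X$ be the set of possible action counts of $N-1$ agents. Agent $i$ has an arbitrary mean reward function $\bar r^i:\A\times\mathbb X\to[0,1]$.

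The game is played in stages. When agent $i$ plays $a^i$ and the others' counts are $x^{-i}$, it receives a random reward in $[0,1]$. The mean of this reward, given the past and all current choices, is $\bar r^i(a^i,x^{-i})$. A profile of independent mixed strategies is an \emph{$\epsilon$-Nash equilibrium} if no agent can gain more than $\epsilon$ in expected reward by deviating. The condition must hold for all $N$ agents.

\subsection{Learning Rules and Problem Statement}

Every agent knows $N$, $n$, $\epsilon$, its own index, and the stage number. It has private randomness and can read a public random string that is independent of the game. (The collective exploration of \cite{KB} also uses a public coin.) It remembers its own actions and rewards.

Observation is \emph{payoff-only} if the agent sees nothing else. It is \emph{aggregate} if the agent also sees the action counts at each stage, and \emph{full} if it sees who played what. The setting is \emph{model-based} if agent $i$ knows $\bar r^i$, and \emph{model-free} otherwise. No agent is told another agent's reward function. This gives six information structures.

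\begin{definition}
A $T$-stage learning rule specifies each agent's actions for $T$ stages, and then a mixed strategy for it to output, as functions of its information. The learning time of an information structure is the least $T\ge1$ for which some rule outputs an $\epsilon$-Nash equilibrium with probability at least $2/3$ in every anonymous game.
\end{definition}

The output may be an empirical action frequency, as in agg-FP, or a strategy to be played from then on.

\medskip\noindent\emph{Problem Statement:} Find how the learning time grows with $N$ in each of the six information structures.

\section{Smoothing and Anonymity}

Let $\delta=\epsilon/2$. At each stage of our payoff-only rule, an agent first chooses an \emph{intention} in $\A$. With probability $\delta$, independently of everything else, it \emph{explores} by playing a uniformly random action. Otherwise it plays its intention. Let $u^i(a,y)$ be agent $i$'s expected reward from action $a$ when the others' intentions have counts $y$. The following fact is known \cite{GT,CDS}; we include a proof.

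\begin{lemma}\label{lem:smooth}
Each $u^i(a,\cdot)$ extends to an $O(N^{-1/2})$-Lipschitz function $\R^d\to[0,1]$.
\end{lemma}

\begin{proof}
Let an opponent change its action from $b$ to $b'$. Let $K$ be the number of the remaining $N-2$ opponents who explore and land in $\{b,b'\}$. Condition on who they are and on all other actions. The number of them playing $b$ is $\mathrm{Bin}(K,1/2)$. The total variation distance between this law and its unit shift is its largest atom, which is at most $(K+1)^{-1/2}$. Since $K\sim\mathrm{Bin}(N-2,2\delta/n)$,
\[
\E(K+1)^{-1/2}\le\big(\E(K+1)^{-1}\big)^{1/2}\le\sqrt{\frac{n}{2\delta(N-1)}}.
\]
This bounds the effect of changing one intention. Take a Lipschitz extension to $\R^d$ and truncate it to $[0,1]$.
\end{proof}

\subsection{Plans}

Set
\[
\eta=\ell^{-2},\qquad \rho=\lfloor N\ell^{-6}/n\rfloor,\qquad \theta=n\rho/N=(1+o(1))\ell^{-6}.
\]
A \emph{plan} consists of a main action $b\in\A$ and a steering vector $q\in[-1,1]^d$. With $q_n=-\sum_{c\le d}q_c$, we identify it with the distribution
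\begin{equation}\label{eq:plan}
a\mapsto(1-\theta)\ind{a=b}+\frac{\theta}{n}+\frac{\theta}{2n^2}\,q_a .
\end{equation}
All its entries are at least $\theta/(2n)$. The \emph{position} of a plan profile $\pi$ is
\[
y(\pi)=(1-\theta)\sum_i\pi^i+\rho\mathbf 1\in\R^d .
\]

\begin{lemma}\label{lem:output}
Suppose that every agent's main action in $\pi$ maximizes $u^i(\cdot,y(\pi))$ up to a uniform $o(1)$ error. Then the strategies
\begin{equation}\label{eq:output}
(1-\delta)\big((1-\theta)\pi^i+\theta\mathbf 1/n\big)+\delta\mathbf 1/n,\qquad i\in[N],
\end{equation}
form an $\epsilon$-Nash equilibrium.
\end{lemma}

\begin{proof}
These strategies come from independent intentions whose counts have mean $y(\pi)$ and variance $O(\theta N)$. By Lemma~\ref{lem:smooth}, action $a$ earns $u^i(a,y(\pi))+o(1)$. Each agent plays its main action with probability $1-\delta-o(1)$ or more, so it can gain at most $\delta+o(1)$.
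\end{proof}

\subsection{Experiments}

Define the scales $s_j=2^j\sqrt N/\ell$ for $0\le j\le J$, where $J\le\ell$ is the largest index with $s_J\le N\ell^{-7}$. Let $\xi_0,\dots,\xi_J$ be independent, with a fixed smooth density supported in $[-1,1]^d$. Put
\[
Z_j=\sum_{l\le j}s_l\xi_l,\qquad u^i_j(a,y)=\E\,u^i(a,y+Z_j).
\]
Lemma~\ref{lem:smooth} and differentiation of the density of $s_j\xi_j$ give
\begin{equation}\label{eq:deriv}
\|\nabla u^i_j\|=O(\min\{N^{-1/2},s_j^{-1}\}),\qquad \|\nabla^2u^i_j\|=O(s_j^{-2}).
\end{equation}

An \emph{experiment} $(\pi,j,z)$ is given by a profile $\pi$ of distributions, a level $j$, and an offset $z$ with $\|z\|\le3s_j$. Each agent needs to know only its own $\pi^i$, and $j$ and $z$ will be fixed in advance. The experiment lasts $\ell^{62}$ stages. In each stage, the public string selects a fresh copy of $Z_j$ and a uniformly random set of $n\rho$ \emph{helpers}. In order of their indices, $\rho+\lfloor z_c+Z_{j,c}\rfloor$ helpers take intention $c$ for each $c\le d$, and the rest take intention $n$. This is feasible because $s_J=o(\rho)$. Every other agent $i$ draws its intention from $\pi^i$.

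Let $Y_\pi$ be $\rho\mathbf 1$ plus the intention counts of the non-helpers, and define
\[
\Phi^i_{j,\pi}(a,z)=\E\,u^i_j(a,Y_\pi+z).
\]
As a function of $z$, it also satisfies \eqref{eq:deriv}.

\begin{lemma}\label{lem:exp}
W.h.p., an experiment gives every agent $i$ an estimate of $\Phi^i_{j,\pi}(\cdot,z)$ with error at most $\ell^{-30}$, using only its own rewards. If $\pi$ is a plan profile, then
\begin{equation}\label{eq:mean}
|\Phi^i_{j,\pi}(a,z)-u^i_j(a,y(\pi)+z)|=O(\min\{\ell^{-3},\sqrt N/s_j\}).
\end{equation}
\end{lemma}

\begin{proof}
For action $a$, the agent averages over the stages the product of $n/\delta$, its reward, and the indicator that it explored and drew $a$. Each term is bounded and has conditional mean $\Phi^i_{j,\pi}(a,z)+O(N^{-1/2})$. The error comes from rounding and from the agent's own intention. Azuma's inequality gives the first claim.

For a plan profile, $\E Y_\pi=y(\pi)$. Given the helpers, each intention has variance $O(\theta)$. Sampling the $\theta N$ helpers adds variance $O(\theta N)$. Hence $\E\|Y_\pi-y(\pi)\|=O(\sqrt{\theta N})$, and \eqref{eq:deriv} gives \eqref{eq:mean}.
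\end{proof}

From now on we work on the event that all estimates are this accurate.

To \emph{evaluate} a plan profile $\pi$ at level $j$ means to run the experiment $(\pi,j,0)$. This reveals $u^i_j(\cdot,y(\pi))$ to agent $i$ up to $o(\eta)$. If its main action is $b^i$, its \emph{gap} is
\[
\max_a u^i_j(a,y(\pi))-u^i_j(b^i,y(\pi)).
\]
We will repeatedly use the following consequence of \eqref{eq:deriv}:
\begin{equation}\label{eq:small}
\text{moving the position by $O(\ell^{-3}s_j)$ changes each $u^i_j$ by $o(\eta)$.}
\end{equation}

\section{Communication Through Rewards}

An agent with a constant reward function can never learn anything about the others. Another agent may be sensitive to the aggregate only in a tiny region that nobody else knows about. This section gives a procedure by which all agents who have noticed a change can listen at the same time. Its schedule is fixed in advance, so agents who hear nothing can still follow it.

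\subsection{Surveys}

Let $\pi$ and $\pi'$ be plan profiles. Their \emph{hybrids} are the $O(\ell^7)$ profiles in which the agents $i\le k\lfloor s_J\rfloor$ use $\pi'$ and the others use $\pi$, for $k=0,1,\dots,\lceil N/\lfloor s_J\rfloor\rceil$. Put $h_j=\ell^{-11}s_j$. A \emph{channel} is a tuple $(\sigma,j,z,c)$ consisting of a hybrid $\sigma$, a level $j$, a point $z\in h_j\mathbb Z^d$ with $\|z\|\le2s_j$, and an axis $c\in[d]$.

To \emph{survey} $(\pi,\pi')$, the agents run the experiments $(\sigma,j,z)$ and $(\sigma,j,z+h_je_c)$ for every channel, where $e_c$ is the $c$-th unit vector. This takes $\tilde O(1)$ stages. A channel is \emph{live} for agent $i$ if its two estimates differ by at least $2\ell^{-21}$ for some action. The \emph{resolution} of agent $i$ is the smallest scale $s_j$ among its live channels in all surveys so far, or $\infty$ if it has none.

\begin{lemma}\label{lem:wake}
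Suppose that $(\pi,\pi')$ has been surveyed and that $|u^i_j(a,y(\pi))-u^i_{j'}(a,y(\pi'))|>\eta$ for some $a,j,j'$. Then agent $i$ has resolution at most
\[
\min\big\{s_J,\ \max\{s_j,\,s_{j'},\,2\|y(\pi)-y(\pi')\|\}\big\}.
\]
\end{lemma}

\begin{proof}
We drop $i$ and $a$, and write $y,y'$ for the two positions. Let $l$ be the least index with $l\ge\max\{j,j'\}$ and $s_l\ge\|y-y'\|$, or $l=J$ if there is none. Then $s_l$ is at most the stated bound. Suppose that no channel of level at most $l$ is live.

Fix a hybrid $\sigma$ and a level $k\le l$. The values of $\Phi_{k,\sigma}$ at adjacent grid points differ by at most $3\ell^{-21}$. The grid has $4\ell^{11}$ steps per axis, and $\Phi_{k,\sigma}$ varies by $O(\ell^{-11})$ on a grid cell. Hence
\begin{equation}\label{eq:flat}
\Phi_{k,\sigma}\text{ varies by }O(\ell^{-10})\text{ on }[-2s_k,2s_k]^d.
\end{equation}
For $k<l$ we have $\Phi_{k+1,\sigma}(0)=\E\,\Phi_{k,\sigma}(2s_k\xi_{k+1})$. Summing \eqref{eq:flat} over at most $\ell$ levels and using \eqref{eq:mean}, we get
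\[
u_j(y)=u_l(y)+O(\ell^{-3}),\qquad u_{j'}(y')=u_l(y')+O(\ell^{-3}).
\]

If $\|y-y'\|\le s_l$, then \eqref{eq:flat} and \eqref{eq:mean} for $\sigma=\pi$ give $u_l(y')=u_l(y)+O(\ell^{-3})$. Otherwise $l=J$. Consecutive hybrids have positions within $s_J$, so their values of $u_J$ differ by $O(\ell^{-10}+\sqrt N/s_J)=O(\ell^{-10})$. There are $O(\ell^7)$ hybrids, which gives the same conclusion. Thus $|u_j(y)-u_{j'}(y')|=o(\eta)$, a contradiction.
\end{proof}

\subsection{Signals}

Suppose that each agent holds a weight $w^i\in[-1,1]$, and let $W=\sum_iw^i$. To \emph{signal} $w$, the agents run one experiment for each channel $(\sigma,j,z,c)$ of each past survey and each gain
\[
\kappa\in\{2^{-k}\ell^{-7}:0\le k\le\ell\}.
\]
The experiment has level $j$ and offset $z$. Agent $i$ uses its stored plan $\sigma^i$, with probability mass $\kappa w^i/(1-\theta)$ moved from action $n$ to action $c$. This is feasible because $\kappa=o(\theta)$.

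\begin{lemma}\label{lem:signal}
After a signal, each agent can form a guess of the sign of $W$. If its resolution is at most $s$, the guess is correct whenever
\[
|W|\ge\ell^{-11}s+\ell^{42}\sqrt{\|w\|_1}.
\]
\end{lemma}

\begin{proof}
An agent with no live channel guesses arbitrarily. Otherwise, it uses a live channel $(\sigma,j,z,c)$ of smallest scale $s_j\le s$, and an action $a$ that makes it live. Put
\[
\varphi(x)=\Phi^i_{j,\sigma}(a,z+xe_c)-\Phi^i_{j,\sigma}(a,z).
\]
Liveness gives $|\varphi(h_j)|/h_j\ge(2-o(1))\ell^{-10}/s_j$. By \eqref{eq:deriv}, $\varphi'$ varies by $O(\ell^{-11}/s_j)$ on $[-h_j,h_j]$. Therefore $|\varphi'|\ge\ell^{-10}/s_j$ on this interval, and the agent knows the sign of $\varphi'$ from the survey.

Couple the modified experiment with the original one, using the same helpers, so that the intention of each agent $i'$ changes with probability $O(\kappa|w^{i'}|)$. The change in $Y_\sigma$ has mean $\kappa We_c$. Its variance is $O(\kappa\|w\|_1)$ given the helpers, and the choice of helpers adds $O(\kappa^2\|w\|_1)$. By \eqref{eq:deriv}, the new estimate minus the survey's estimate at $z$ equals
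\begin{equation}\label{eq:response}
\varphi(\kappa W)+O\big(\sqrt{\kappa\|w\|_1}/s_j+\ell^{-30}\big).
\end{equation}
The agent takes the smallest gain at which \eqref{eq:response} has magnitude at least $\ell^{-28}/2$. It guesses the product of the sign of \eqref{eq:response} and the sign of $\varphi'$. If there is no such gain, it guesses arbitrarily.

Assume the bound on $|W|$. The product $\kappa|W|$ is at least $\ell^{-18}s_j$ at the largest gain and is smaller than that at the smallest gain. Let $\kappa^*$ be the least gain with $\kappa^*|W|\ge\ell^{-18}s_j$. For $\kappa\le\kappa^*$, we have $\kappa|W|\le2\ell^{-18}s_j\le h_j$. Moreover,
\[
\|w\|_1/|W|\le\ell^{-42}\sqrt N\le\ell^{-41}s_j ,
\]
so $\kappa\|w\|_1\le2\ell^{-59}s_j^2$, and the error in \eqref{eq:response} is $o(\ell^{-28})$. Since $|\varphi(\kappa^*W)|\ge\ell^{-28}$, the agent stops at some $\kappa\le\kappa^*$. At that gain, \eqref{eq:response} has the sign of $\varphi(\kappa W)$, so the guess is correct.
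\end{proof}

\subsection{Polls}

Guesses may differ when $W$ is small. We remove such disagreements by voting against a random threshold, as in \cite{Rabin}.

\begin{definition}
Let $s$ be one of the scales, and let $\nu=\ell^{-3}s$. A \emph{team} at scale $s$ is a chain $C_1\subseteq\dots\subseteq C_k\subseteq[N]$, with $k\le\ell^8+1$, such that:
\begin{enumerate}
\item[(i)] $|C_1|\ge\nu$, and the agents in $C_1$ have resolution at most $2s$;
\item[(ii)] the agents in $C_{l+1}\setminus C_l$ have resolution at most $\max\{s,2|C_l|\}$;
\item[(iii)] each agent knows the first set that contains it, if any.
\end{enumerate}
\end{definition}

A \emph{poll} of $w$ has three parts. First, $w$ is signaled, and each agent in $C_1$ stores its guess as a bit, with $1$ meaning positive. Second, the following vote is repeated $\ell^2$ times: the public string draws $x$ uniformly from $[1/4,3/4]$, each agent in $C_1$ signals its bit minus $x$, and it then replaces its bit by its guess. Third, for $l=1,\dots,\ell^8$ in turn, the agents in $C_l$ signal $\pm1$ according to their bits, and those in $C_{l+1}\setminus C_l$ store their guesses. All unspecified weights are zero, and slots with $l\ge k$ are ignored.

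\begin{lemma}\label{lem:poll}
W.h.p., all members of a team end a poll with the same answer. This answer is the sign of $W$ whenever
\[
|W|\ge2\ell^{-11}s+\ell^{42}\sqrt{\|w\|_1}.
\]
\end{lemma}

\begin{proof}
Since $\nu\ge\sqrt N\ell^{-4}$, every $m\ge\nu$ satisfies $2\ell^{-11}\max\{s,m\}+\ell^{42}\sqrt m=o(m)$.

Let $p$ be the fraction of ones in $C_1$ before a vote. If $|p-x|\ge1/10$, Lemma~\ref{lem:signal} shows that everyone in $C_1$ guesses the sign of $p-x$. This event has probability at least $3/5$. If $p\in\{0,1\}$, it is certain, and the common bit is preserved. So $C_1$ is unanimous w.h.p.\ after the votes. Under the bound on $|W|$, all initial bits are already correct. Finally, the weights sent by $C_l$ sum to $\pm|C_l|$, so by (ii) and Lemma~\ref{lem:signal} the bit passes correctly along the chain.
\end{proof}

\section{Learning at the Optimal Rate}

\subsection{Searching for a Balanced Response}

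Fix a scale $s$ and let $\nu=\ell^{-3}s$. Let $M$ be the least power of two with $N/M\le\ell^{-7}\nu$. Then $M\le2\ell^{11}\sqrt N$. Each point $t$ of the grid $(N/M)\{0,\dots,M\}^d$ assigns to agent $i$ the action
\[
A^i(t)=\min\big(\{c\le d:i\le t_c\}\cup\{n\}\big).
\]
Let $C$ be a set of $m\ge\nu$ agents. When a grid point $t$ is first \emph{requested}, each $i\in C$ fixes a response $B^i(t)\in\A$. Define
\begin{equation}\label{eq:G}
G_c(t)=\frac1m\sum_{i\in C}\big(\ind{B^i(t)\le c}-\ind{i\le t_c}\big),\qquad c\in[d].
\end{equation}

\begin{lemma}\label{lem:search}
Suppose that each request returns $G(t)$ with error at most $\ell^{-7}$. There is a deterministic procedure that makes $O(\ell)$ batches of $O(M^{d-1})$ requests and returns a grid cell, a vertex $t^*$ of it, and a distribution $\lambda$ on its requested vertices, with the following property. Let each $i\in C$ independently draw $t^i\sim\lambda$ and set $b^i=B^i(t^i)$. Then, w.h.p., for every action $a$,
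\begin{equation}\label{eq:balance}
|\{i\in C:b^i=a\}|=|\{i\in C:A^i(t^*)=a\}|+O(\ell^{-7}m).
\end{equation}
\end{lemma}

\begin{proof}
We have $G_c\ge0$ where $t_c=0$, and $G_c\le0$ where $t_c=N$. Truncate the returned values $\hat G$ so that they satisfy the same inequalities. This does not increase their error. Interpolate $\hat G$ affinely on the standard triangulation of the grid.

We find a zero of $\hat G$ by bisection. Request the boundary of $[0,N]^d$, and stop if it contains a zero. Otherwise, the straight-line homotopy from $\hat G$ to $t\mapsto(N/2)\mathbf 1-t$ has no zero on the boundary, so $\hat G$ has nonzero Brouwer degree there. Given a cube of nonzero degree, request the boundaries of its $2^d$ half-size subcubes. Either they contain a zero or, by additivity of the degree, one subcube has nonzero degree. Continuing in this way, we reach a zero, at the latest in a single cell all of whose vertices have been requested.

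Let $\lambda$ be the barycentric weights of the zero, so that $\sum_t\lambda(t)\hat G(t)=0$, and let $t^*$ be in the support of $\lambda$. Put $K_c=|\{i\in C:b^i\le c\}|$. Hoeffding's inequality, \eqref{eq:G}, and the bound $N/M\le\ell^{-7}m$ give
\[
K_c=|\{i\in C:i\le t^*_c\}|+O(\ell^{-7}m).
\]
Since $K_c$ is nondecreasing in $c$,
\[
|\{i\in C:A^i(t^*)\le c\}|=\max_{c'\le c}|\{i\in C:i\le t^*_{c'}\}|=K_c+O(\ell^{-7}m).
\]
Taking differences in $c$ proves \eqref{eq:balance}.
\end{proof}

\subsection{The Payoff-Only Rule}

The rule removes the smoothing $Z_j$ one level at a time. The agents who become unhappy at a level can detect shifts at that scale. If they are few, they can change their actions without disturbing anyone. If they are many, they form a team and search for a position that their best responses nearly reproduce. They then correct the remaining error by steering. The attempt fails only if many outsiders object to the new position, and those outsiders are then able to join the team.

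\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Multiscale Payoff-Only Learning
\smallskip\hrule\smallskip

\noindent\emph{Initialization.} Let $\pi^-$ be the profile in which every plan is $(1,0)$. Evaluate it at level $J$. Let $\pi^\circ$ give each agent its estimated best action, with zero steering.

\smallskip\noindent\emph{For $j=J,J-1,\dots,0$}, set $s=s_j$, $\nu=\ell^{-3}s$, and $\tau=9\eta(J-j+1)$. Perform the following steps, with all evaluations at level $j$.
\begin{enumerate}
\item Survey $(\pi^-,\pi^\circ)$ and evaluate $\pi^\circ$. The agents with estimated gap above $\tau+3\eta$ form $C_1$.
\item For rounds $k=1,\dots,\ell^8$:
\begin{enumerate}
\item \emph{Search.} The set $C_k$ runs Lemma~\ref{lem:search}, obtaining $t^*$ and actions $b^i$. To request $t$, evaluate the profile $\pi_t$ in which each $i\in C_k$ uses the plan $(A^i(t),0)$ and the others use $\pi^\circ$. Let $B^i(t)$ be the estimated best action. Find each $G_c(t)$ by $\ell$ steps of binary search over $x\in[-1,1]$, polling the weights $(\ind{B^i(t)\le c}-\ind{i\le t_c}-x)/2$ for $i\in C_k$.
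\item \emph{Recruit.} Survey $(\pi^\circ,\pi_{t^*})$ and evaluate $\pi_{t^*}$. Outsiders with estimated gap above $\tau+6\eta$ join $C_k$ to form $C_{k+1}$. Each of them sets $b^i$ to its estimated best action.
\item \emph{Steer.} Let $\pi[q]$ be the profile in which each $i\in C_{k+1}$ uses $(b^i,q)$ and the others use $\pi^\circ$. For each $c\in[d]$, run $\ell$ steps of binary search over $q_c\in[-1,1]$ for a zero of
\[
W_c(q)=\sum_{i\in C_{k+1}}\big(\pi[q]^i(c)-\pi^i_{t^*}(c)\big),
\]
polling the summands. Call the result $\hat q$.
\item \emph{Test.} Go through all $q\in\hat q+2^{-l}\nu\{-\ell^{54},\dots,\ell^{54}\}^d$, for $0\le l\le\ell$, truncated to $[-1,1]^d$. Evaluate $\pi[q]$. An agent \emph{complains} if its estimated gap exceeds $\tau+7\eta$. Poll the weights $\ind{i\text{ complains}}-\nu/N$ of all $N$ agents. The members \emph{accept} the first $\pi[q]$ whose answer is negative.
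\end{enumerate}
A member that has accepted uses its plan from $\pi^\circ$, and weight zero, in the remaining rounds.
\item Members adopt their accepted plans, if any, and all other agents keep $\pi^\circ$. Evaluate this profile. Agents with estimated gap above $\tau+8\eta$ change their main action to their estimated best action. The result is both $\pi^-$ and $\pi^\circ$ for the next level.
\end{enumerate}
\noindent\emph{Output} the strategies \eqref{eq:output} for the last profile.
\smallskip\hrule\medskip

A search that ends early is padded to its maximal length. An outsider needs only its own estimates to follow the rule. A member acts on its own answers to the polls, so the rule is well defined even if members disagree. Our main result is the following.

\begin{theorem}\label{thm:upper}
Fix $n\ge2$ and $\epsilon\in(0,1)$, and let $N$ be sufficiently large. Algorithm~1 is a model-free, payoff-only rule that uses the agents' indices and public randomness. It runs for $\tilde O(N^{(n-2)/2})$ stages. In every anonymous game, it outputs an $\epsilon$-Nash equilibrium with probability at least $1-1/N$.
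\end{theorem}

\begin{proof}
There are $\tilde O(1)$ surveys in total, so each signal and each poll takes $\tilde O(1)$ stages. There are $\tilde O(1)$ rounds, each with $\tilde O(M^{d-1})$ evaluations and polls. Since $M=\tilde O(\sqrt N)$, the stage bound follows. By a union bound, we may assume that all the high-probability events above occur.

We prove the following invariant. At the start of level $j$, each agent's main action in $\pi^\circ$ is within $\tau$ of maximizing $u^i_{\min\{j+1,J\}}(\cdot,y(\pi^-))$. The initialization ensures this for $j=J$. It suffices to show that level $j$ ends with all gaps at most $\tau+9\eta$.

An agent in $C_1$ has a gap above $\tau+2\eta$ at $\pi^\circ$. By the invariant, the value of one of its actions has changed by more than $\eta$. Lemma~\ref{lem:wake} gives it resolution at most $2s$; here we use that $\pi^-=\pi^\circ$ unless $j=J$. Every agent outside $C_1$ has gap at most $\tau+3\eta+o(\eta)$ at $\pi^\circ$.

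\smallskip\emph{Case 1: $|C_1|<\nu$.} Whatever plans the members choose, the position stays within $\nu$ of $y(\pi^\circ)$. By \eqref{eq:small}, no outsider is ever recruited, and none changes its action in Step~3. The changes in Step~3 therefore move the position by at most $\nu$. All final gaps are at most $\tau+8\eta+o(\eta)$.

\smallskip\emph{Case 2: $|C_1|\ge\nu$.} An agent recruited in round $k$ has a gap at $\pi_{t^*}$ that exceeds its gap at $\pi^\circ$ by more than $2\eta$. The two positions are within $|C_k|$ of each other. By Lemma~\ref{lem:wake}, its resolution is at most $\max\{s,2|C_k|\}$. Thus the sets $C_k$ always form a team, and Lemma~\ref{lem:poll} applies.

Write $m=|C_k|$. A poll in Step~2(a) is correct unless
\[
|G_c(t)-x|\le\frac2m\big(2\ell^{-11}s+\ell^{42}\sqrt m\big)=O(\ell^{-8}).
\]
The binary search therefore has error at most $\ell^{-7}$, and \eqref{eq:balance} holds.

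In Step~2(d), a profile with no complaints has $W=-\nu$ and $\|w\|_1=\nu$, so its answer is negative. A profile with $K\ge2\nu$ complaints has $W\ge K/2$ and $\|w\|_1\le2K$, so its answer is positive. Hence an accepted profile has fewer than $2\nu$ complaints.

We claim that a profile is accepted in any round with at most $\ell^{-7}m$ recruits, unless one was accepted earlier. Let $m'=|C_{k+1}|$. By \eqref{eq:plan} and \eqref{eq:balance},
\[
W_c(q)=W_c(0)+\frac{\theta m'}{2n^2}\,q_c,\qquad W_c(0)=O(\ell^{-7}m).
\]
So these functions have a common zero $q^*$, and $\|q^*\|=o(1)$. The polls in Step~2(c) are correct when $|W_c|\ge2\ell^{43}s$, because $\sqrt N\le\ell s$. It follows that $\|\hat q-q^*\|\le\ell^{50}s/m'$.

Choose $l$ with $m'\le2^l<2m'$. The corresponding grid in Step~2(d) has spacing at most $\nu/m'\le1$ and radius at least $\ell^{51}s/(2m')$. It thus contains a point $q\in[-1,1]^d$ within $\nu/(2m')$ of $q^*$. For this point,
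\[
\|y(\pi[q])-y(\pi_{t^*})\|\le\nu .
\]
Every vertex $t$ of the returned cell also satisfies $\|y(\pi_t)-y(\pi_{t^*})\|\le\nu$. Each member's action is an estimated best action at one of these vertices. By \eqref{eq:small}, its gap at $\pi[q]$ is $o(\eta)$. Each remaining outsider has gap at most $\tau+6\eta+o(\eta)$. So nobody complains at $\pi[q]$, which proves the claim.

Until acceptance, every round therefore multiplies the size of the team by more than $1+\ell^{-7}$. Since $(1+\ell^{-7})^{\ell^8}\ge N$, some profile is accepted. Only agents who complained about it can change their actions in Step~3. They move the position by less than $2\nu$, so again all final gaps are at most $\tau+8\eta+o(\eta)$.

\smallskip This proves the invariant. After level $0$, all gaps are $O(\eta\ell)=o(1)$. Lemma~\ref{lem:smooth} gives $|u^i_0-u^i|=O(s_0/\sqrt N)=o(1)$, and Lemma~\ref{lem:output} completes the proof.
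\end{proof}

\begin{remark}
The aggregate Q-table of \cite{KB} has $\Theta(N^{n-1})$ entries. For large $N$, Algorithm~1 uses fewer stages than the square root of this number. It is, however, a cooperative protocol with very large logarithmic factors. It establishes what is possible asymptotically and is not proposed for practical use.
\end{remark}

\subsection{Known Rewards and Full Observation}

\begin{theorem}\label{thm:full}
Fix $n\ge2$ and $\epsilon\in(0,1)$, and let $N$ be sufficiently large. There is a model-based rule with full observation that runs for $\tilde O(N^{\max\{n-4,0\}/2})$ stages and, in every anonymous game, outputs an $\epsilon$-Nash equilibrium with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:search} with $C=[N]$ and $s=s_0$. Let $\pi_t$ consist of the plans $(A^i(t),0)$. Its position is known to everyone, so agent $i$ can compute a maximizer $B^i(t)$ of $u^i(\cdot,y(\pi_t))$ without playing.

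For each point of a batch, the public string samples $\ell^{16}$ agents with replacement. Each agent announces the responses asked of it by playing them in order. By Hoeffding's inequality, the samples give $G(t)$ within $\ell^{-7}$ w.h.p. By the Chernoff bound, w.h.p.\ every agent is asked $O(\ell^{16}M^{d-1}/N+\ell^2)$ times in a batch. We allot this many stages to each of the $O(\ell)$ batches, which gives the stated total.

In one more stage, all agents announce their actions $b^i$. By \eqref{eq:plan} and \eqref{eq:balance}, there is a vector $q^*=o(1)$ for which the plans $(b^i,q^*)$ have position exactly $y(\pi_{t^*})$. Everyone can compute it. Each $b^i$ is a best action at a position within $O(N/M)=o(\sqrt N)$ of this one. Lemmas~\ref{lem:smooth} and~\ref{lem:output} finish the proof.
\end{proof}

\section{Lower Bounds}

In this section $n\ge3$, so $d\ge2$, and all constants depend only on $n$. We now set $M=\lfloor\sqrt N/\ell\rfloor$. We construct games in which half of the reward functions are known to one party, Alice, and half to another, Bob.

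\subsection{A Hard Flow Problem on the Grid}

In a digraph with a root, call a vertex \emph{unbalanced} if its out-degree minus its in-degree differs from $1$ at the root, or from $0$ elsewhere. We use the following published result.

\begin{lemma}[{\cite[Lemmas 3 and 4]{GR}, using \cite{GP}}]\label{lem:GR}
There are a finite set $\Sigma$, a function $g:\Sigma^2\to\{0,1\}$, and, for each $K$, a rooted digraph on at most $K$ vertices with uniformly bounded degrees and arc set $E$, such that the following holds. Give Alice $\alpha\in\Sigma^E$ and Bob $\beta\in\Sigma^E$, and keep the arcs $e$ with $g(\alpha_e,\beta_e)=1$. Any public-coin protocol that finds an unbalanced vertex of the resulting subgraph with probability at least $2/3$, on every input, communicates $\tilde\Omega(K)$ bits.
\end{lemma}

The search problem in \cite{GR} accepts every unbalanced vertex as a solution, so its lower bound implies this one.

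Take $K=M^{d-1}$. Tile $\R^d$ by the \emph{cells} $Q_v=v+[-1/2,1/2]^d$ for $v\in\mathbb Z^d$. Place the vertices at distinct points of $\{0,\dots,M-1\}^{d-1}\times\{0\}$, with the root at the origin. The next lemma is standard product routing \cite{BA}.

\begin{lemma}\label{lem:route}
The arcs can be drawn as lattice paths in $\{0,\dots,M-1\}^d$ so that every cell is visited $O(1)$ times.
\end{lemma}

\begin{proof}
By K\"onig's edge-coloring theorem, the arcs lie in $O(1)$ permutations of $\{0,\dots,M-1\}^{d-1}$.

Every permutation of a $k$-fold product is a composition of $2k-1$ permutations, each changing only one coordinate, in a fixed order. To see this, write the product as $\{0,\dots,M-1\}\times P$. Form the $M$-regular bipartite multigraph that joins the $P$-coordinate of each point to that of its image, and properly color its edges with $M$ colors. Change the first coordinate of each point to its color. Then permute the $P$-coordinates within each color, by induction. Finally, correct the first coordinate.

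To draw a permutation that changes only coordinate $c$, send each point $v$ up the last axis to height $v_c$, along axis $c$, and down to its image. This visits each cell at most three times.
\end{proof}

Send one unit of flow along the path of each kept arc. Call $Q_v$ \emph{good} if its net outflow is $\ind{v=0}$, and \emph{bad} otherwise. The bad cells are exactly those of the unbalanced vertices. The flow through a facet depends on $O(1)$ symbols of $\alpha$ and $\beta$, but neither party knows it.

\subsection{Splitting a Vector Field Between Two Parties}

We want a vector field that vanishes only in bad cells and is the sum of a field known to Alice and a field known to Bob. The following lemma lets us build it for all local inputs at once. For a finite set $P$ and $\Gamma\subseteq P\times P$, let
\[
\mathcal C_\Gamma=\{(x,x')\in(\R^d)^P\times(\R^d)^P:\ x_p+x'_{p'}\ne0\text{ for all }(p,p')\in\Gamma\}.
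\]
A continuous map $S^{d-1}\to\mathcal C_\Gamma$ has a \emph{degree vector} in $\mathbb Z^\Gamma$. Its entry at $(p,p')$ is the degree of $x_p+x'_{p'}$ as a map to $\R^d\setminus\{0\}$.

\begin{lemma}\label{lem:top}
For $d\ge2$, the space $\mathcal C_\Gamma$ is path-connected, and the degree vector is an isomorphism from its $(d-1)$-st homotopy group to $\mathbb Z^\Gamma$.
\end{lemma}

\begin{proof}
The space is the complement of subspaces $L_e$, $e\in\Gamma$, of codimension $d\ge2$. It is therefore path-connected. Any two of the subspaces meet in codimension $2d$.

A \emph{meridian} of $L_e$ is the boundary of a small $d$-disc transverse to $L_e$ at a point on no other subspace. Suitably oriented, it has degree $1$ at $e$ and $0$ elsewhere. The degree vector is a homomorphism, so it is onto.

Any sphere in $\mathcal C_\Gamma$ bounds a disc in the ambient space. In general position, this disc meets the subspaces transversally in finitely many points, each on a single subspace. Hence meridians, joined to the base point, generate the homotopy group. The set $L_e\setminus\bigcup_{e'\ne e}L_{e'}$ is connected, so all positively oriented meridians of $L_e$ are freely homotopic. It suffices to show that they represent a single element and that the group is abelian. The group then has $|\Gamma|$ commuting generators that map to a basis of $\mathbb Z^\Gamma$, which gives injectivity.

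For $d\ge3$, general position shows that $\mathcal C_\Gamma$ is simply connected, and both facts follow.

For $d=2$, freely homotopic loops are conjugate, so we only need commutativity. Identify $\R^2$ with $\mathbb C$, so that the $L_e$ are complex hyperplanes. Any three edges of the bipartite graph $\Gamma$ form a forest. Thus any two or three of the defining equations are linearly independent. A generic affine complex plane therefore meets the hyperplanes in lines of which no two are parallel and no three are concurrent. We now use two classical theorems. Intersecting the complement of a complex hypersurface with a generic plane preserves the fundamental group \cite{HL}. The complement of lines in general position in $\mathbb C^2$ has an abelian fundamental group \cite{Hat}. Together they give commutativity.
\end{proof}

Define $\omega:\R^d\to\R^d$ by $\omega(z)_c=-\max\{-1,\min\{1,2z_c\}\}$. This field vanishes only at the origin. Its degree on $\partial Q_v$ is $(-1)^d\ind{v=0}$.

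\begin{lemma}\label{lem:split}
There are a constant $L\ge1$ and maps $f_A,f_B:\R^d\to\R^d$ such that:
\begin{enumerate}
\item[(i)] on each cell, $f_A$ depends only on $O(1)$ fixed symbols of $\alpha$, and $f_B$ only on $O(1)$ fixed symbols of $\beta$;
\item[(ii)] both maps are bounded by $L$, are $L$-Lipschitz, and equal $\omega$ outside $(-M,M)^d$;
\item[(iii)] $\|f_A+f_B\|\ge1/L$ on every good cell.
\end{enumerate}
\end{lemma}

\begin{proof}
For a facet or cell $F$, let $P_F$ be the set of assignments of symbols to the arcs whose paths meet $F$. We construct a map
\[
F\to(\R^d)^{P_F}\times(\R^d)^{P_F}.
\]
Alice then uses the coordinate $x_p$ given by her input, and Bob uses the coordinate $x'_{p'}$ given by his. On facets and cells met by no path, all coordinates equal $\omega$.

Consider any other facet $F$, between $Q_v$ and $Q_{v'}$, and orient it as part of $\partial Q_v$. Start with all coordinates equal to $\omega$. This map takes values in $\mathcal C_{P_F\times P_F}$. Deform it to be constant on a small disc in the interior of $F$, keeping the boundary of $F$ fixed. By Lemma~\ref{lem:top}, we can insert on this disc a sphere whose degree at $(p,p')$ is $-(-1)^d$ times the net flow from $Q_v$ to $Q_{v'}$ under $(p,p')$. Exchanging $v$ and $v'$ reverses both the orientation and the flow, so this description is valid from both sides.

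Now consider a cell $Q_v$ met by a path. The maps on its facets agree where they meet. Under a pair of local inputs, the degree of $x_p+x'_{p'}$ on $\partial Q_v$ is
\[
(-1)^d\big(\ind{v=0}-\text{net outflow of }Q_v\big).
\]
Let $\Gamma$ be the set of pairs for which $Q_v$ is good. The boundary map into $\mathcal C_\Gamma$ has degree vector zero. By Lemma~\ref{lem:top}, it extends to a map $Q_v\to\mathcal C_\Gamma$.

The target spaces are open, so at each step we may take the map to be Lipschitz without changing its boundary values. By Lemma~\ref{lem:route}, there are only $O(1)$ patterns of paths and of $\omega$ on a facet or cell, up to translation and order-preserving relabeling of the arcs. We make one choice for each pattern. Compactness then gives a constant $L$ for (ii) and (iii) that does not depend on $M$.
\end{proof}

\subsection{The Hard Games}

Let $z^0=\mathbf 1/n\in\R^d$ and $\zeta(z)=2n^2M(z-z^0)$. Let $\Pi$ be the coordinatewise projection onto the cube of radius $1/(2n^2)$ around $z^0$. Define
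\[
\psi_A(z)=\Pi(z)+\frac{f_A(\zeta(z))}{2n^2L},
\]
and define $\psi_B$ likewise. These maps are $O(M)$-Lipschitz. Their values lie within $1/n^2$ of $z^0$, so each value is the list of the first $d$ entries of a probability vector. If $\zeta(z)$ lies in a good cell, then
\begin{equation}\label{eq:disp}
\big\|\tfrac12(\psi_A(z)+\psi_B(z))-z\big\|\ge\frac1{4n^2L^2}.
\end{equation}
For $\|\zeta(z)\|\le M$, this is Lemma~\ref{lem:split}(iii). Otherwise, some $|\zeta(z)_c|$ exceeds $M$. Both fields then equal $\omega$, whose $c$-th entry is $\pm1$ and has the sign of $\Pi(z)_c-z_c$. So \eqref{eq:disp} holds in this case too.

For a probability vector $p$, let $I_1(p),\dots,I_n(p)$ be the consecutive closed intervals of lengths $p_1,\dots,p_n$ that cover $[0,1]$. Give Alice $\lceil N/2\rceil$ of the agents, with labels $\chi^i$ evenly spaced in $[0,1]$. Their rewards are deterministic:
\[
\bar r^i(a,x)=1-\operatorname{dist}\big(\chi^i,\,I_a(\psi_A(x/N))\big).
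\]
Bob's agents are defined in the same way from $\psi_B$.

\begin{lemma}\label{lem:decode}
There is $\epsilon_n>0$ such that, for large $N$, every $\epsilon_n$-Nash equilibrium $\pi$ of this game has $\zeta(z)$ in a bad cell, where $z=\frac1N\sum_i\pi^i$.
\end{lemma}

\begin{proof}
Let $X^{-i}$ be the counts of the opponents of agent $i$. Independence gives $\E\|X^{-i}/N-z\|=O(N^{-1/2})$. Since $M=o(\sqrt N)$, an agent of Alice earns
\[
1-\operatorname{dist}(\chi^i,I_a(\psi_A(z)))+o(1)
\]
from action $a$. The distance is zero for some action, so its mean under $\pi^i$ is at most $2\epsilon_n$.

All but an $O(\sqrt{\epsilon_n})$ fraction of the labels are farther than $\sqrt{\epsilon_n}$ from every endpoint of the intervals. By Markov's inequality, an agent with such a label plays the action whose interval contains it with probability at least $1-2\sqrt{\epsilon_n}$. Thus the average strategy of Alice's agents is $\psi_A(z)+O(\sqrt{\epsilon_n})$. The same holds for Bob with $\psi_B$. Hence the left side of \eqref{eq:disp} is $O(\sqrt{\epsilon_n})$. For small $\epsilon_n$, this rules out a good cell.
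\end{proof}

\begin{theorem}\label{thm:lower}
Fix $n\ge3$ and $0<\epsilon\le\epsilon_n$. Even for games with deterministic rewards, the learning time is:
\begin{enumerate}
\item[(a)] $\tilde\Omega(N^{(n-2)/2})$ in the model-based setting with aggregate observation;
\item[(b)] $\tilde\Omega(N^{(n-2)/2})$ in the model-free setting with full observation;
\item[(c)] $\tilde\Omega(N^{(n-4)/2})$ in the model-based setting with full observation.
\end{enumerate}
\end{theorem}

\begin{proof}
Alice and Bob simulate a $T$-stage rule on the game above. In (a) and (c), each simulates his or her own agents. At each stage they exchange their agents' action counts in (a), using $O(\ell)$ bits, or their agents' actions in (c), using $O(N)$ bits.

In (b), they make all randomness public, and both simulate all agents. The rewards at a stage depend on $f_A$ and $f_B$ at no more than $n$ points, one for each possible own action. Both parties know these points. By Lemma~\ref{lem:split}(i), exchanging $O(1)$ symbols reveals all the rewards.

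At the end, they exchange the sums of their agents' output strategies, rounded to integers. This takes $O(\ell)$ bits and determines $\zeta(z)$ up to $o(1)$. They then check the $O(1)$ nearby cells, using $O(1)$ bits each. By Lemma~\ref{lem:decode}, they find a bad cell, and hence an unbalanced vertex, with probability at least $2/3$. Lemma~\ref{lem:GR} requires $\tilde\Omega(M^{d-1})=\tilde\Omega(N^{(n-2)/2})$ bits for this. Dividing by the cost of a stage gives the three bounds.
\end{proof}

\begin{corollary}\label{cor}
Fix $n\ge2$ and a sufficiently small $\epsilon>0$, depending on $n$. The learning time is $\tilde\Theta(N^{\max\{n-4,0\}/2})$ in the model-based setting with full observation. It is $\tilde\Theta(N^{(n-2)/2})$ in each of the other five information structures.
\end{corollary}

\begin{proof}
Algorithm~1 is available in every structure, so the upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:full}. Each of the other five structures gives no more information than (a) or (b) of Theorem~\ref{thm:lower}, and (c) covers the remaining one. When the exponent is zero, the lower bound is just $T\ge1$.
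\end{proof}

\begin{remark}
Kara and Ba\c{s}ar show that, in anonymous polymatrix games, fictitious play loses nothing by discarding the agents' identities. For optimal model-free learning, Corollary~\ref{cor} gives the analogous conclusion over all anonymous games, up to polylogarithmic factors. For model-based learning, the conclusion fails: seeing only the aggregate costs a factor $\tilde\Theta(\sqrt N)$ when $n=3$, and $\tilde\Theta(N)$ when $n\ge4$.
\end{remark}

\section{Conclusion}

We have determined, up to polylogarithmic factors, the worst-case time needed to learn an approximate Nash equilibrium of a large anonymous game, for a fixed number of actions and a small fixed accuracy. Agents who have indices, a common clock, and public randomness attain the optimal model-free exponent $(n-2)/2$ from their own rewards alone. The exponent can fall only when they both know their reward functions and see who plays what. These results concern the best possible rules on the hardest games, so they are consistent with the benefit of aggregate observations found for particular dynamics in \cite{KB}. We do not know whether the payoff-only bound can be attained without public randomness, or what the optimal dependence on $\epsilon$ is.

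\end{document}
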